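\documentclass[10pt]{amsart}
\usepackage{amsmath,amssymb,mathtools,enumitem}
\usepackage[ruled,vlined]{algorithm2e}
\setlist[itemize]{label=$\circ$,leftmargin=*}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\norm}[1]{\left\lVert#1\right\rVert}
\newcommand{\ip}[2]{\langle#1,#2\rangle}
\newcommand{\Let}{\coloneqq}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\image}{image}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\EE}{\mathsf{E}}
\DeclareMathOperator{\MM}{\mathsf{M}}

\title{Optimal Dictionary for Sparse Representation}
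\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Which dictionary represents the samples of a random vector with the smallest average $\ell_1$-norm of the coefficients? We answer this question exactly for Gaussian vectors of arbitrary covariance $\Sigma$. The competing dictionaries have a given total energy and any number of elements, and the coefficients may depend nonlinearly on the sample. Every optimal dictionary is an orthogonal eigenbasis of $\Sigma$ with frame operator proportional to $\Sigma^{1/3}$. The same dictionary is minimax optimal over all distributions with second moment $\Sigma$. Both results extend to $\ell_p$-costs with $1\le p<2$, the exponent becoming $p/(p+2)$. They follow from one sharp inequality for the exponential moments of the cost. This inequality also shows that coordinate subspaces maximize the volume of projections of the $\ell_p$-ball, $1\le p\le2$, in every dimension and codimension; Barthe and Naor had proved this for hyperplanes.
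\end{abstract}

\maketitle

\section{Introduction}

A \emph{dictionary} is a finite family $d_1,\ldots,d_K\in\R^n$, whose members are called atoms, used to write vectors in the form $v=\sum_i\alpha_id_i$. When $K>n$ there are many such representations. The usual way to select a sparse one is \emph{basis pursuit} \cite{CDS}, which minimizes $\sum_i|\alpha_i|$. In this article we find the dictionary for which this minimum is smallest on average.

A planar example shows what is at stake. Let $V$ be a standard Gaussian vector in $\R^2$, and require the squared lengths of the atoms to add up to $2$. An orthonormal basis has average $\ell_1$-cost $2\sqrt{2/\pi}\approx1.60$. Three atoms of length $\sqrt{2/3}$ at mutual angles of $120^\circ$ have average cost about $1.95$ if the least squares coefficients are used, and basis pursuit lowers this to $3/\sqrt\pi\approx1.69$. Thus extra atoms have two opposite effects: every atom becomes shorter, but the encoder gains a choice. In high dimensions it chooses among exponentially many supports, and it is not clear which effect prevails.

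For the least squares cost the problem was solved by Sheriff and Chatterjee \cite{SC}; see also \cite{SC2}. They showed that $K$ unit vectors are optimal for a random vector with second moment $\Sigma$ precisely when $\sum_id_id_i^\top$ is proportional to $\Sigma^{1/2}$. Their solution rests on two facts: the best encoder is linear, and its cost depends on the dictionary only through $\sum_id_id_i^\top$. Both fail for the $\ell_1$-cost.

Dictionaries for sparse representation are normally computed by local search on a non-convex objective \cite{OF}. The scale of the atoms is fixed either one atom at a time, or through the total energy $\sum_i\norm{d_i}^2$; both conventions appear in \cite{KD,YBD}. They give the same optimal value for least squares \cite{SC}, and we adopt the second. Theoretical work has mostly concerned the recovery of a dictionary from data that are sparse in it \cite{GS,SWW}. For Gaussian data, the nearest question is the conjecture of Mallat and Zeitouni \cite{MZ} that the eigenbasis is the best \emph{orthonormal basis} for approximation by the $m$ largest coefficients; approximate forms are proved in \cite{LT,GJL}. That conjecture has a different cost, and we do not settle it. For our costs the comparison of orthonormal bases is just Jensen's inequality, and the difficulty lies in redundancy.

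Our contributions are the following.
\begin{itemize}
\item Among all dictionaries with a given value of $\sum_id_id_i^\top$, a single basis is optimal for a Gaussian vector. It is optimal simultaneously for all convex penalties that are concave in the squared coefficient, both in mean and in every exponential moment.
\item Under an energy budget we find the optimal cost and all the optimal dictionaries. For $\ell_p$-costs the answer is in closed form, and it is minimax optimal when only the second moment of the data is known.
\item The same inequality determines the projections of maximal volume of the unit ball of $\ell_p$ for $1\le p\le2$. Barthe and Naor \cite{BN} solved this problem for hyperplanes, and the survey \cite{NT} records general codimension as open.
\end{itemize}

Section \ref{s:problem} states the problem, its solution and the consequences. Section \ref{s:tools} contains two auxiliary results, one on rank-$1$ updates and one on smoothing of penalties. The main proofs are in Section \ref{s:proofs}, and Section \ref{s:conclusion} lists what remains open.

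\subsection*{Notations}
We write $\norm\cdot$ for the Euclidean norm, $\norm\cdot_p$ for the $\ell_p$-norm, and $B_p^K$ for the unit ball of the latter in $\R^K$. The relations $\succeq$ and $\succ$ refer to the positive semidefinite order, and functions of symmetric matrices are defined spectrally. The letter $\xi$ denotes a standard real Gaussian variable. For a random variable $Z$ and $\beta\in\R$ we put
\[
\MM_\beta[Z]\Let-\frac1\beta\log\EE\bigl[e^{-\beta Z}\bigr]\quad(\beta\ne0),\qquad \MM_0[Z]\Let\EE[Z],
\]
allowing the value $+\infty$. This functional is monotone in $Z$ and additive over independent summands.

\section{The sparse optimal dictionary problem and its solution}\label{s:problem}

We identify a dictionary with the matrix $D\in\R^{n\times K}$ whose columns are its atoms. Its \emph{frame operator} is $DD^\top=\sum_id_id_i^\top$ and its \emph{energy} is $\tr(DD^\top)$.

A function $\rho:\R\to[0,\infty)$ is an \emph{admissible penalty} if it is even, convex and not identically zero, $\rho(0)=0$, and $x\mapsto\rho(\sqrt x)$ is concave. Such a function is strictly increasing on $[0,\infty)$ and grows at most quadratically. Examples are $|t|^p$ with $1\le p\le2$, the elastic net penalty $|t|+ct^2$, and the Huber function
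\[
H_\tau(t)\Let\min_{a+b=t}\bigl(\tau|a|+b^2/2\bigr),\qquad\tau>0.
\]
The cost of the best representation of $v$ is
\[
J_{D,\rho}(v)\Let\min\Bigl\{\sum_{i=1}^K\rho(\alpha_i)\;\Big|\;D\alpha=v\Bigr\},
\]
which is $+\infty$ if $v\notin\image(D)$. No encoder, linear or not, can do better. Given a random vector $V$ and a budget $T>0$, our problem is
\begin{equation}\label{e:problem}
\begin{aligned}
&\underset{K,\;D\in\R^{n\times K}}{\text{minimize}}&&\EE\bigl[J_{D,\rho}(V)\bigr]\\
&\text{subject to}&&\tr(DD^\top)\le T.
\end{aligned}
\end{equation}
We first prescribe the whole frame operator, and then only its trace.

\subsection{Step I: the frame operator is prescribed}
The following is our main result.

\begin{theorem}\label{t:main}
Let $S\succ0$ and $\Sigma\succeq0$ be $n\times n$ matrices, and let $\mu_1,\ldots,\mu_n$ be the eigenvalues of $C\Let S^{-1/2}\Sigma S^{-1/2}$. Let $V\sim N(0,\Sigma)$ and let $\rho$ be admissible.
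\begin{itemize}
\item Every dictionary $D$ with $DD^\top=S$, of any size, satisfies
\begin{equation}\label{e:main}
\MM_\beta\bigl[J_{D,\rho}(V)\bigr]\ge\sum_{l=1}^n\MM_\beta\bigl[\rho(\sqrt{\mu_l}\,\xi)\bigr]\qquad\text{for all }\beta\in\R.
\end{equation}
\item Equality holds for $D=S^{1/2}U$, where the columns of $U$ are an orthonormal eigenbasis of $C$.
\item If $\beta=0$, $\Sigma\succ0$, and $\rho$ is not quadratic, then these are the only cases of equality, apart from insertion of zero atoms.
\end{itemize}
\end{theorem}

\subsection{Step II: the energy is prescribed}
Let $\Sigma\Let\EE[VV^\top]\ne0$ have positive eigenvalues $\lambda_1,\ldots,\lambda_m$, and put $\varphi(x)\Let\EE[\rho(\sqrt x\,\xi)]$ for $x\ge0$.

\begin{theorem}\label{t:energy}
Consider \eqref{e:problem} with $V\sim N(0,\Sigma)$ and $\rho$ admissible.
\begin{itemize}
\item The optimal value is attained, and equals
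\begin{equation}\label{e:scalar}
\min\Bigl\{\sum_{l=1}^m\varphi(\lambda_l/s_l)\;\Big|\;s_l>0,\ \sum_{l=1}^ms_l=T\Bigr\}.
\end{equation}
This program is strictly convex and has a unique solution $s^*$.
\item A dictionary is optimal if its nonzero atoms are $\sqrt{s_l^*}\,e_l$, $l=1,\ldots,m$, with $e_l$ orthonormal and $\Sigma e_l=\lambda_le_l$. If $\rho$ is not quadratic, there are no other optimal dictionaries.
\item For $\rho(t)=|t|^p$, $1\le p\le2$, the optimal frame operator is
\[
S^*=\frac{T}{\tr\bigl(\Sigma^{p/(p+2)}\bigr)}\,\Sigma^{p/(p+2)},
\]
and the optimal value is $\EE[|\xi|^p]\,c_p(\Sigma,T)$, where
\[
c_p(\Sigma,T)\Let T^{-p/2}\bigl(\tr\Sigma^{p/(p+2)}\bigr)^{(p+2)/2}.
\]
\end{itemize}
\end{theorem}

In particular, the least possible average cost of basis pursuit is
\[
\sqrt{\frac{2}{\pi T}}\,\bigl(\tr\Sigma^{1/3}\bigr)^{3/2}.
\]
For $p<2$ the cost depends on more than the second moment of $V$. If nothing else is known, the same dictionary remains the right choice.

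\begin{theorem}\label{t:minimax}
Let $\rho(t)=|t|^p$ with $1\le p\le2$. Then
\[
\min_{\tr(DD^\top)\le T}\ \sup_{\EE[WW^\top]=\Sigma}\EE\bigl[J_{D,\rho}(W)\bigr]=c_p(\Sigma,T),
\]
where the supremum runs over all random vectors $W$ with second moment $\Sigma$. The dictionaries exhibited in Theorem \ref{t:energy} attain the minimum.
\end{theorem}

\subsection{Discussion and a numerical example}

\begin{remark}
For $p=2$ and $T=K$ we recover the value $(\tr\Sigma^{1/2})^2/K$ and the frame operator found in \cite{SC}. In that case every rank-$1$ decomposition of $S^*$ is optimal, including those into $K$ unit vectors. For $p<2$ and Gaussian data, only the spectral decompositions are optimal.
\end{remark}

\begin{remark}
Neither shape condition on $\rho$ can be omitted. For $|t|^p$ with $p>2$, replacing an atom $d$ of a basis by two copies of $d/\sqrt2$ preserves the frame operator and lowers the cost. For the non-convex penalty $\min(t^2,1)$, an orthonormal basis of $\R^2$ has cost $\min\{\norm v^2,1+\delta(v)^2,2\}$, where $\delta(v)$ is the distance to the nearest line spanned by an atom. The three atoms of the Introduction achieve the same expression with three lines instead of two, and so have a smaller average cost when $\Sigma=I$.
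\end{remark}

Theorem \ref{t:main} also covers inexact representations, computed by the Lasso.

\begin{corollary}\label{c:lasso}
Let $V\sim N(0,\Sigma)$ and $\tau>0$. Among all dictionaries with $DD^\top\preceq I$, an orthonormal eigenbasis of $\Sigma$ minimizes
\[
\EE\Bigl[\min_\alpha\Bigl(\tfrac12\norm{V-D\alpha}^2+\tau\norm\alpha_1\Bigr)\Bigr].
\]
\end{corollary}

\begin{proof}
Append the columns of $(I-DD^\top)^{1/2}$ to $D$, obtaining $\widetilde D$ with $\widetilde D\widetilde D^\top=I$. Given $v$ and $\alpha$, put $r\Let v-D\alpha$. The vector $(\alpha,0)+\widetilde D^\top r$ represents $v$ in $\widetilde D$, and $\lVert\widetilde D^\top r\rVert=\norm r$. Hence $J_{\widetilde D,H_\tau}(v)\le\tau\norm\alpha_1+\norm r^2/2$. For an orthonormal basis the Lasso minimum equals $J_{D,H_\tau}(v)$. Now apply Theorem \ref{t:main} with $S=I$ and $\beta=0$.
\end{proof}

\begin{example}
Let $V\sim N(0,\diag(8,1))$, $T=3$ and $\rho(t)=|t|$. The optimal atoms are $(\sqrt2,0)^\top$ and $(0,1)^\top$, and the optimal cost is $3\sqrt{2/\pi}\approx2.394$. The $\ell_2$-optimal frame operator is approximately $\diag(2.216,0.784)$. By Theorem \ref{t:main}, every dictionary with that frame operator has average $\ell_1$-cost at least $2.417$.
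\end{example}

\subsection{The uniform distribution on the sphere, and $\ell_p$-balls}

For the uniform distribution on the unit sphere, all unit norm tight frames of a given size are $\ell_2$-optimal \cite{SC}. Sparse costs behave differently.

\begin{proposition}
Let $V$ be uniform on the unit sphere of $\R^n$, and let $\rho(t)=|t|^p$ with $1\le p<2$. A dictionary solves \eqref{e:problem} if and only if its nonzero atoms are $n$ orthogonal vectors of length $\sqrt{T/n}$.
\end{proposition}

\begin{proof}
A standard Gaussian vector has the law of $RV$, with $R>0$ independent of $V$. Since $J_{D,\rho}$ is homogeneous of degree $p$, the two average costs differ by the factor $\EE[R^p]$, which does not depend on $D$. Theorem \ref{t:energy} applies.
\end{proof}

The isotropic case of \eqref{e:main} is a statement about convex bodies. Below, $\mathsf v_j$ is the $j$th intrinsic volume, and mean widths are computed in dimension $n$.

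\begin{corollary}\label{c:geometry}
Let $F$ be an $n$-dimensional subspace of $\R^K$, with orthogonal projection $P_F$.
\begin{enumerate}[label=\textup{(\alph*)},leftmargin=*]
\item For $1\le p\le2$ we have $\vol_n(P_FB_p^K)\le\vol_n(B_p^n)$.
\item For $2\le q\le\infty$ the mean width of $B_q^K\cap F$ is at least that of $B_q^n$.
\item For all $r>0$ we have $\sum_{j=0}^nr^j\,\mathsf v_j(B_\infty^K\cap F)\ge(1+2r)^n$.
\end{enumerate}
\end{corollary}

\begin{proof}
Let the rows of $D$ be an orthonormal basis of $F$, so that $DD^\top=I$. Then $P_FB_p^K$ is isometric to $DB_p^K$, and $B_q^K\cap F$ is isometric to $L_q\Let\{z\mid\lVert D^\top z\rVert_q\le1\}$. For $\rho(t)=|t|^p$, the function $N\Let J_{D,\rho}^{1/p}$ is the norm with unit ball $DB_p^K$. It is also the support function of $L_q$ when $1/p+1/q=1$.

(a) Take $\beta=1$ and $\Sigma=\sigma^2I$ in \eqref{e:main}, cancel the Gaussian normalizing constants, and let $\sigma\to\infty$. This gives
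\[
\int_{\R^n}e^{-N(v)^p}\,dv\le\int_{\R^n}e^{-\norm v_p^p}\,dv.
\]
Each side is $\Gamma(1+n/p)$ times the volume of the corresponding unit ball.

(b) We need $\EE[N(V)]\ge\EE[\norm V_p]$ for $V\sim N(0,I)$. For $p=1$ this is \eqref{e:main} with $\beta=0$. For $p>1$ it follows from \eqref{e:main} with $\beta>0$, because $x^{1/p}$ is a positive multiple of $\int_0^\infty(1-e^{-\beta x})\beta^{-1-1/p}\,d\beta$.

(c) The convex conjugate of $H_\tau$ is $x^2/2$ on $[-\tau,\tau]$ and $+\infty$ elsewhere. By duality,
\[
J_{D,H_\tau}(v)=\max_{z\in\tau L_\infty}\bigl(\ip vz-\tfrac12\norm z^2\bigr)=\tfrac12\norm v^2-\tfrac12\dist(v,\tau L_\infty)^2.
\]
With $\beta=-1$, $\Sigma=I$ and $\tau=r\sqrt{2\pi}$, inequality \eqref{e:main} becomes
\[
\int_{\R^n}e^{-\pi\dist(x,rL_\infty)^2}\,dx\ge(1+2r)^n.
\]
The integral equals $\sum_j\mathsf v_j(rL_\infty)$ by Hadwiger's formula; see \cite{Vit}.
\end{proof}

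\begin{remark}
Part (a) is the counterpart for projections of the theorem of Meyer and Pajor \cite{MP} on sections. It was proved for $n=K-1$ in \cite{BN}, and for $p=1$, $n\le3$ in \cite{Iva}. The endpoint $p=1$ also has a short direct proof through the Gaussian measures of the cones over the facets. We believe that this proof has appeared recently, and claim no novelty for that endpoint. The leading coefficient in (c) is Vaaler's theorem \cite{Vaa}. For $\rho(t)=|t|$, the limit $\beta\to-\infty$ of \eqref{e:main} is the theorem of Ball and Prodromou \cite{BP} that $\max_{z\in L_\infty}z^\top\Sigma z\ge\tr\Sigma$.

Comparisons of Laplace transforms for the \emph{linear} coefficients $D^\top V$ of a standard Gaussian vector go back to \cite{MP,BGMN}. Inequality \eqref{e:main} bounds the minimum over all representations, which is a smaller quantity.
\end{remark}

\section{Rank-$1$ updates and smoothing of penalties}\label{s:tools}

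We shall prove \eqref{e:main} by gradually moving Gaussian noise out of the data and into the penalty. Heat flows of this type are used to prove the Pr\'ekopa--Leindler and reverse Brascamp--Lieb inequalities \cite{Bor,BC,BH}. The particular feature here is that the penalty is renormalized to vanish at the origin. The constant removed in this way is paid for once per dimension rather than once per atom. The next lemma makes this possible. It is a case of Rotfel'd's trace inequality \cite{Rot}, and we include a proof.

\begin{lemma}\label{l:trace}
Let $\sum_{i=1}^Kd_id_i^\top=I_n$ and $0<h_i\le\kappa$ for all $i$. Then
\[
\tr\Bigl(\sum_{i=1}^Kh_i^{-1}d_id_i^\top\Bigr)^{-1}\ge n\kappa-\sum_{i=1}^K(\kappa-h_i).
\]
The inequality is strict if $h_i<\kappa$ and $\norm{d_i}<1$ for some $i$.
\end{lemma}

\begin{proof}
By homogeneity let $\kappa=1$. Put $\delta_i\Let h_i^{-1}-1\ge0$ and $B_k\Let I+\sum_{i\le k}\delta_id_id_i^\top$, so that the left-hand side is $\tr B_K^{-1}$. Let $q_k\Let d_k^\top B_{k-1}^{-1}d_k$. Since $B_{k-1}\succeq I$,
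\[
d_k^\top B_{k-1}^{-2}d_k\le q_k\le\norm{d_k}^2\le1.
\]
The Sherman--Morrison formula therefore gives
\[
\tr B_{k-1}^{-1}-\tr B_k^{-1}=\frac{\delta_k\,d_k^\top B_{k-1}^{-2}d_k}{1+\delta_kq_k}\le\frac{\delta_kq_k}{1+\delta_kq_k}\le\frac{\delta_k}{1+\delta_k}=1-h_k.
\]
The last inequality is strict if $\delta_k>0$ and $\norm{d_k}<1$. Sum over $k$ and use $\tr B_0^{-1}=n$.
\end{proof}

\begin{lemma}\label{l:flow}
Let $\rho$ be admissible and $\beta\in\R$. If $\beta\ne0$, assume also that $\rho$ is Lipschitz. Define
\[
\rho_s(t)\Let\MM_\beta\bigl[\rho(t+\sqrt s\,\xi)\bigr],\qquad s\ge0.
\]
\begin{enumerate}[label=\textup{(\roman*)},leftmargin=*]
\item We have $(\rho_s)_r=\rho_{s+r}$. For $s>0$ the function $\rho_s(t)$ is smooth in $(s,t)$, and
\begin{equation}\label{e:pde}
\partial_s\rho_s=\tfrac12\bigl(\rho_s''-\beta(\rho_s')^2\bigr).
\end{equation}
\item The function $\bar\rho_s\Let\rho_s-\rho_s(0)$ is admissible. If $\rho$ is $L$-Lipschitz, so is $\bar\rho_s$.
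\item For $s>0$ we have $0<\rho_s''(t)\le\rho_s''(0)$. The second inequality is strict if $t\ne0$ and $\rho$ is not quadratic.
\item As $s\downarrow0$, $\rho_s\to\rho$ uniformly on $\R$.
\end{enumerate}
\end{lemma}

\begin{proof}
If $\beta\neq0$, then $e^{-\beta\rho_s}$ is the heat evolution of $e^{-\beta\rho}$. If $\beta=0$, then $\rho_s$ is the heat evolution of $\rho$. This gives (i), and shows that $\rho_s$ is even.

Let $u\Let\rho'$, defined almost everywhere. By admissibility $u$ is odd, nondecreasing and nonconstant, and $u(y)/y$ is positive and nonincreasing for $y>0$. Fix $s>0$, and let $\EE_t$ denote expectation when $Y$ has density proportional to $\exp\bigl(-\beta\rho(y)-(y-t)^2/(2s)\bigr)$. Differentiation under the integral and integration by parts give
\begin{equation}\label{e:posterior}
\rho_s'(t)=\EE_t[u(Y)],\qquad
\rho_s''(t)=\frac1s\Cov_t\bigl(u(Y),Y\bigr),\qquad
\EE_t[Y]=t-s\beta\rho_s'(t).
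\end{equation}
The first identity shows that Lipschitz bounds are preserved. The second shows that $\rho_s''>0$, since $u$ is nondecreasing and nonconstant.

For $t>0$, pairing $y$ with $-y$ yields
\[
R(t)\Let\frac{\EE_t[u(Y)]}{\EE_t[Y]}
=\frac{\int_0^\infty\frac{u(y)}y\,w(y)\sinh(ty/s)\,dy}{\int_0^\infty w(y)\sinh(ty/s)\,dy},
\qquad w(y)\Let y\,e^{-\beta\rho(y)-y^2/(2s)}.
\]
If $t_2>t_1>0$, the ratio $\sinh(t_2y/s)/\sinh(t_1y/s)$ is strictly increasing in $y>0$, because $x\coth x$ is strictly increasing. So $R(t)$ averages the nonincreasing function $u(y)/y$ against densities with increasing likelihood ratio. It follows that $R$ is positive and nonincreasing. It is strictly decreasing unless $u(y)/y$ is constant, that is, unless $\rho$ is quadratic.

By \eqref{e:posterior} we have $t/\rho_s'(t)=1/R(t)+s\beta$. Hence $\rho_s'(t)/t$ is nonincreasing for $t>0$, which says that $\rho_s(\sqrt x)$ is concave. This proves (ii). It also gives
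\[
\rho_s''(t)\le\frac{\rho_s'(t)}t\le\rho_s''(0)\qquad(t>0),
\]
with the last inequality strict when $\rho$ is not quadratic. This proves (iii).

If $\rho$ is $L$-Lipschitz, then $\rho_s-\rho$ lies between the two constants $\MM_\beta[\pm L\sqrt s\,|\xi|]$, which tend to $0$. If $\beta=0$, then (i) and (iii) give
\[
0\le\rho_s(t)-\rho(t)=\tfrac12\int_0^s\rho_r''(t)\,dr\le\rho_s(0),
\]
and $\rho_s(0)\to0$. This proves (iv).
\end{proof}

\section{Proofs of Theorems \ref{t:main}, \ref{t:energy} and \ref{t:minimax}}\label{s:proofs}

\subsection{Proof of Theorem \ref{t:main}}

\begin{proof}
Since $J_{D,\rho}(v)=J_{S^{-1/2}D,\rho}(S^{-1/2}v)$, we may assume that $DD^\top=I$ and $\Sigma=C$. If $D=U$ is an orthonormal eigenbasis of $C$, the coefficients of $V$ are independent with variances $\mu_l$. This gives the second assertion.

For $\beta\ne0$ it suffices to prove \eqref{e:main} for Lipschitz penalties. Indeed,
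\[
\rho^L(t)\Let\int_0^{|t|}\min\{\rho'(y),L\}\,dy
\]
is admissible and increases to $\rho$ as $L\to\infty$. We have $J_{D,\rho}\ge J_{D,\rho^L}$, and the right-hand sides of \eqref{e:main} converge by monotone or dominated convergence. We may thus assume that Lemma \ref{l:flow} applies.

Let $\mu_n$ be the least eigenvalue of $C$. For $0\le s\le\mu_n$ let $V_s\sim N(0,C-sI)$, and define
\[
J_s\Let J_{D,\bar\rho_s},\qquad\Psi(s)\Let\MM_\beta\bigl[J_s(V_s)\bigr]+n\rho_s(0).
\]
Then $\Psi(0)$ is the left-hand side of \eqref{e:main}. We show that $\Psi(0)\ge\Psi(\mu_n)$, and then remove one dimension.

\textsf{Derivatives of the cost.} Let $s>0$ and $\kappa_s\Let\rho_s''(0)$. The function $\sum_i\bar\rho_s(\alpha_i)$ is strictly convex and coercive, so it has a unique minimizer $\alpha=\alpha(s,v)$ subject to $D\alpha=v$. Together with a multiplier $z\in\R^n$, this minimizer is determined by
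\begin{equation}\label{e:kkt}
\rho_s'(\alpha_i)=\ip{d_i}z\quad(i=1,\ldots,K),\qquad D\alpha=v.
\end{equation}
Put $h_i\Let\rho_s''(\alpha_i)\in(0,\kappa_s]$. As $h_i>0$ and $D$ is onto, the Jacobian of \eqref{e:kkt} in $(\alpha,z)$ is invertible. Hence $\alpha$, $z$ and $J_s$ are smooth in $(s,v)$, and $\nabla J_s=z$. Differentiating \eqref{e:kkt} in $v$ gives
\begin{equation}\label{e:hessian}
\nabla^2J_s=\Bigl(\sum_{i=1}^Kh_i^{-1}d_id_i^\top\Bigr)^{-1}\preceq\kappa_sI.
\end{equation}
Since $DD^\top=I$, we also have $\sum_i\rho_s'(\alpha_i)^2=\lVert D^\top z\rVert^2=\norm{\nabla J_s}^2$. The envelope theorem and \eqref{e:pde} now give
\begin{equation}\label{e:time}
\partial_sJ_s=\sum_{i=1}^K(\partial_s\bar\rho_s)(\alpha_i)=-\frac12\sum_{i=1}^K(\kappa_s-h_i)-\frac\beta2\norm{\nabla J_s}^2.
\end{equation}

\textsf{Monotonicity.} For $0<s<\mu_n$ the density $g_s$ of $V_s$ satisfies $\partial_sg_s=-\frac12\Delta g_s$. Locally uniformly in $s>0$, the functions $\nabla^2J_s$ and $\partial_sJ_s$ are bounded on $\R^n$, and so is $\nabla J_s$ when $\beta\ne0$. We may therefore differentiate under the integral and integrate by parts. Let $\EE^*$ denote expectation under the density proportional to $e^{-\beta J_s}g_s$. Using \eqref{e:time}, we obtain
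\begin{equation}\label{e:derivative}
\begin{aligned}
\Psi'(s)&=\EE^*\Bigl[\partial_sJ_s-\frac12\Delta J_s+\frac\beta2\norm{\nabla J_s}^2\Bigr]+\frac{n\kappa_s}2\\
&=\frac12\EE^*\Bigl[n\kappa_s-\sum_{i=1}^K(\kappa_s-h_i)-\tr\nabla^2J_s\Bigr].
\end{aligned}
\end{equation}
By \eqref{e:hessian} and Lemma \ref{l:trace}, the last integrand is nowhere positive.

The map $s\mapsto J_s$ is continuous for the uniform distance: at $s=0$ by Lemma \ref{l:flow}(iv), and elsewhere by the bound on $\partial_sJ_s$. Write $V_s=(C-sI)^{1/2}G$ with $G$ standard Gaussian. Dominated convergence then shows that $\Psi$ is continuous on $[0,\mu_n]$. Thus $\Psi(0)\ge\Psi(\mu_n)$, which is also trivially true if $\mu_n=0$.

\textsf{Removing one dimension.} We prove \eqref{e:main} by induction on $n$; for $n=0$ both sides vanish. Put $s=\mu_n$. The vector $V_s$ lies in a hyperplane $F$, in which its covariance has the eigenvalues $\mu_l-s$, $l<n$. The dictionary $D'\Let P_FD$ has as frame operator the identity of $F$. For $v\in F$, the relation $D\alpha=v$ implies $D'\alpha=v$, so $J_s(v)\ge J_{D',\bar\rho_s}(v)$. By Lemma \ref{l:flow}(ii) the induction hypothesis applies to $\bar\rho_s$. With the semigroup property it gives
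\[
\MM_\beta\bigl[J_s(V_s)\bigr]\ge\sum_{l<n}\MM_\beta\bigl[\bar\rho_s(\sqrt{\mu_l-s}\,\xi)\bigr]=\sum_{l<n}\bigl(\rho_{\mu_l}(0)-\rho_s(0)\bigr).
\]
Adding $n\rho_s(0)$, we get
\begin{equation}\label{e:chain}
\Psi(0)\ge\Psi(\mu_n)\ge\sum_{l=1}^n\rho_{\mu_l}(0),
\end{equation}
which is \eqref{e:main}.

\textsf{The case of equality.} Let $\beta=0$ and $\mu_n>0$, and let $\rho$ be non-quadratic. Suppose that $0<\norm{d_i}<1$ for some $i$, and let $0<s<\mu_n$. By \eqref{e:hessian} the map $v\mapsto z$ is a local diffeomorphism, so $\ip{d_i}z\ne0$ on a nonempty open set. On that set $\alpha_i\ne0$ by \eqref{e:kkt}, and hence $h_i<\kappa_s$ by Lemma \ref{l:flow}(iii). The strict form of Lemma \ref{l:trace} gives $\Psi'(s)<0$ in \eqref{e:derivative}, and \eqref{e:chain} is strict.

In the case of equality, therefore, every nonzero atom has length $1$. The identity $\norm{d_i}^2=\sum_j\ip{d_i}{d_j}^2$ shows that these atoms form an orthonormal basis, and the average cost is $\sum_i\varphi(d_i^\top Cd_i)$. The function $\varphi$ is strictly concave, because
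\[
\varphi'(x)=\frac12\EE\Bigl[\xi^2\,\frac{\rho'(\sqrt x\,\xi)}{\sqrt x\,\xi}\Bigr]
\]
and $\rho'(y)/y$ is nonincreasing and nonconstant for $y>0$. By Jensen's inequality $\varphi(d_i^\top Cd_i)\ge d_i^\top\varphi(C)d_i$ for each unit atom, with equality only if $d_i$ is an eigenvector of $C$. The right-hand sides add up to $\sum_l\varphi(\mu_l)$, and the third assertion follows.
\end{proof}

\subsection{Proof of Theorem \ref{t:energy}}

\begin{proof}
Let $X\Let\image(\Sigma)$. A dictionary of finite average cost satisfies $\image(D)\supset X$. If one of its atoms is not in $X$, then $D'\Let cP_XD$ is feasible for some $c>1$. For $v\in X$, the relation $D\alpha=v$ implies $D'(\alpha/c)=v$. Consequently
\begin{equation}\label{e:project}
J_{D',\rho}(v)<J_{D,\rho}(v)\qquad\text{for all }v\in X\setminus\{0\}.
\end{equation}
We may therefore work in $X$, and assume that $m=n$ and $\Sigma\succ0$.

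By Theorem \ref{t:main}, the least average cost among dictionaries with frame operator $S$ is
\[
\Phi(S)\Let\tr\varphi(C),\qquad C=S^{-1/2}\Sigma S^{-1/2}.
\]
The function $\varphi$ is smooth on $(0,\infty)$, strictly increasing and unbounded. Thus $\Phi$ tends to infinity as $S$ approaches a singular matrix, and it has a minimizer $S$ on the set $\{S\succ0,\ \tr S\le T\}$. Scaling shows that $\tr S=T$.

Replace $S$ by $S^{1/2}(I+\epsilon H)S^{1/2}$, where $H$ is symmetric and $\tr(HS)=0$. The eigenvalues of $C$ become those of $C^{1/2}(I+\epsilon H)^{-1}C^{1/2}$, so the derivative of $\Phi$ at $\epsilon=0$ is $-\tr\bigl(HC\varphi'(C)\bigr)$. This vanishes for every such $H$, and therefore
\[
C\varphi'(C)=\nu S\qquad\text{for some }\nu>0.
\]
In particular, every eigenbasis of $C$ also diagonalizes $S$ and $\Sigma=S^{1/2}CS^{1/2}$. In such a basis $\Phi(S)=\sum_l\varphi(\lambda_l/s_l)$, where the $s_l$ are the diagonal entries of $S$. Conversely, every feasible point of \eqref{e:scalar} is realized by the atoms $\sqrt{s_l}\,e_l$. This identifies the optimal value.

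For $a\neq0$ the function $s\mapsto\rho(a/\sqrt s)$ is strictly convex, since $s^{-1/2}$ is strictly convex and $\rho$ is convex and strictly increasing on $[0,\infty)$. Hence \eqref{e:scalar} is strictly convex and $s^*$ is unique. The description of all optimal dictionaries now follows from the third assertion of Theorem \ref{t:main}.

Finally, for $\rho(t)=|t|^p$ we have $\varphi(x)=\EE[|\xi|^p]\,x^{p/2}$. The first order condition for \eqref{e:scalar} says that $\lambda_l^{p/2}s_l^{-1-p/2}$ does not depend on $l$. So $s_l^*$ is proportional to $\lambda_l^{p/(p+2)}$, and substitution gives the stated value.
\end{proof}

Algorithm \ref{a:dictionary} summarizes the construction. It needs one eigendecomposition.

\begin{algorithm}[h]
\caption{An $\ell_p$-optimal dictionary of energy $T$.}\label{a:dictionary}
\KwIn{A nonzero matrix $\Sigma\succeq0$, a budget $T>0$, and $p\in[1,2]$.}
\KwOut{An optimal dictionary and its encoder.}
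\nl Compute the positive eigenvalues $\lambda_l$ of $\Sigma$ and orthonormal eigenvectors $e_l$.

\nl Put $s_l\Let T\lambda_l^{p/(p+2)}\big/\sum_k\lambda_k^{p/(p+2)}$.

\nl Return the atoms $\sqrt{s_l}\,e_l$ and the coefficients $\alpha_l(v)\Let\ip{e_l}v/\sqrt{s_l}$.
\end{algorithm}

\subsection{Proof of Theorem \ref{t:minimax}}

\begin{proof}
For the dictionary of Algorithm \ref{a:dictionary} and any $W$ with second moment $\Sigma$, Jensen's inequality gives
\[
\EE\Bigl[\sum_l|\alpha_l(W)|^p\Bigr]\le\sum_l(\lambda_l/s_l^*)^{p/2}=c_p(\Sigma,T).
\]

For the lower bound, note that every such $W$ lies in $\image(\Sigma)$ almost surely. By \eqref{e:project} we may assume that $\Sigma\succ0$ and $S\Let DD^\top\succ0$. Put $C\Let S^{-1/2}\Sigma S^{-1/2}$ and $J\Let J_{S^{-1/2}D,\rho}$, and define
\[
\omega(A)\Let\sup\bigl\{\EE[J(W)]\;\big|\;\EE[WW^\top]=A\bigr\},\qquad A\succeq0.
\]
The worst-case cost of $D$ is $\omega(C)$. The proof of Theorem \ref{t:energy} shows that $\tr C^{p/2}\ge c_p(\Sigma,T)$, so it suffices to prove that $\omega(C)\ge\tr C^{p/2}$.

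The function $\omega$ is finite because $J$ grows at most quadratically, and it is concave because distributions can be mixed. It therefore has a symmetric supergradient $Q$ at the interior point $C$. Evaluating the supergradient inequality at $A=vv^\top$ gives
\begin{equation}\label{e:majorant}
J(v)-v^\top Qv\le a\Let\omega(C)-\tr(QC)\qquad\text{for all }v\in\R^n.
\end{equation}
Since $J\ge0$, we have $Q\succeq0$. Choose orthonormal coordinates in which $Q=\diag(q_1,\ldots,q_n)$.

Let $b,\epsilon>0$. Apply \eqref{e:main} to the dictionary $S^{-1/2}D$, with $\beta=-b$ and covariance $\bigl(2b(Q+\epsilon I)\bigr)^{-1}$. After cancelling the Gaussian normalizing constants and using \eqref{e:majorant}, we get
\[
\prod_{l=1}^n\int_\R e^{b(|t|^p-(q_l+\epsilon)t^2)}\,dt
\le\int_{\R^n}e^{b(J(v)-v^\top Qv-\epsilon\norm v^2)}\,dv
\le e^{ba}\Bigl(\frac\pi{b\epsilon}\Bigr)^{n/2}.
\]
Fix $t_1,\ldots,t_n\in\R$, and restrict the $l$th integral on the left to a short interval around $t_l$. Take logarithms, divide by $b$, and let $b\to\infty$. Then shrink the intervals and let $\epsilon\downarrow0$. The result is
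\[
a\ge\sum_{l=1}^n\bigl(|t_l|^p-q_lt_l^2\bigr).
\]
With $t_l=\sqrt{C_{ll}}$ this reads $\omega(C)\ge\sum_lC_{ll}^{p/2}$. By concavity of $x^{p/2}$ we have $C_{ll}^{p/2}\ge(C^{p/2})_{ll}$, and hence $\omega(C)\ge\tr C^{p/2}$.
\end{proof}

\section{Conclusion and future directions}\label{s:conclusion}

We have solved the optimal dictionary problem under an energy budget for Gaussian data and all admissible penalties. For $\ell_p$-costs we have also solved its minimax form over all distributions with a given second moment. In both cases a rescaled eigenbasis with a linear encoder is optimal, although overcomplete dictionaries and nonlinear encoders are allowed to compete.

Three questions remain. First, if $p<2$ and each of $K>n$ atoms must have unit length, then Theorem \ref{t:energy} with $T=K$ gives only a strict lower bound, and we do not know the exact optimum. Second, Corollary \ref{c:lasso} treats the Lasso under a bound on the operator norm of the dictionary; the version with an energy budget is not proved here. Third, \eqref{e:main} compares all exponential moments of two costs, and it is natural to ask whether one of them dominates the other stochastically.

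\end{document}
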